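# When Can One-Sample and Two-Sample Positive-Unlabeled Learning Be Compared Fairly? An Exact Criterion for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-unlabeled (PU) learning trains a binary classifier although no negative example is labeled. Its data arise in a one-sample (OS) or a two-sample (TS) setting, so a benchmark that mixes the two families of algorithms may measure a difference between data instead of one between methods. We determine when every algorithm for one setting has a counterpart in the other whose risk is asymptotically no larger, uniformly over all distributions. The answer is a finite-dimensional inequality about two instances, each serving once for training and once for testing. It is necessary and sufficient for every nonnegative loss, and it also covers multi-class problems with noisy, partial, or complementary labels. For PU learning, the outcome depends sharply on the test metric. Up to an endpoint condition, a constant multiple of TS data can replace OS data exactly when the curvature of the Bayes risk is a doubling measure. Fisher information decides all binary comparisons exactly when the Bayes risk is operator concave, and the admissible sample sizes are then bounded by an explicit hyperbola. For accuracy no constant multiple suffices, and $r$ times more TS data leave a gap of order exactly $1/r$.

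## 1 Introduction

In many binary classification tasks, only positive and unlabeled examples can be collected. In the OS setting (Elkan and Noto, 2008), one draws $n$ instances and labels each positive one with probability $c$. In the TS setting (du Plessis et al., 2014), a positive sample and a sample from the marginal distribution are drawn independently.

The unlabeled OS data contain too few positives. Wang et al. (2026) call this *internal label shift* (ILS) and show that it distorts benchmarks. They calibrate TS algorithms by returning the labeled positives to the unlabeled set, and they prove a guarantee for the unbiased risk estimator. Mielniczuk and Wawrzeńczyk (2024) had studied the same mismatch for empirical risk minimizers.

These works repair particular estimators. A fair benchmark raises a broader question: *at given sample sizes, can everything achievable in one setting also be achieved in the other?* If so, a deficit can be blamed on the algorithms. If not, it may be forced by the data. Van Rooyen and Williamson (2015) raise the general problem of deciding which of two differently corrupted datasets is more valuable. Comparing error bounds does not settle it, since bounds lose constant factors and concern particular learners or model classes.

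In this paper, we answer the question for all algorithms, all distributions, and all nonnegative losses. Our main findings are as follows.

- **An exact criterion.** One kind of weakly labeled data can replace another if and only if a two-instance inequality holds (Theorem 1). When it holds, every algorithm can be converted with exponentially small additional risk. When it fails, a constant gap remains.
- **Which metrics allow ILS to be compensated.** A constant multiple of TS data suffices only if the curvature of the Bayes risk is locally doubling. It does suffice if the curvature is uniformly doubling (Theorem 2).
- **The cheapest metrics.** Domination of Fisher information is always necessary. It is always sufficient exactly for operator concave Bayes risks, such as those of the squared, logistic, and exponential losses (Theorem 3).
- **The most expensive metric.** For accuracy, nothing improves on discarding and regrouping examples. The TS setting approaches the OS setting at rate $\Theta(1/r)$ and never reaches it (Theorem 4).

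## 2 Preliminaries

This section fixes the sampling model and the quantities attached to a loss.

### 2.1 Positive-Unlabeled Learning

**Problem Setting.** Let $\mathcal X$ be an infinite Borel subset of a Euclidean space, and let $\mathcal Y$ be a finite label set. We fix known class priors $\pi_y>0$ and consider all distributions $P$ on $\mathcal X\times\mathcal Y$ with these priors.

A loss is a measurable map $\ell:\mathcal Z\times\mathcal Y\to[0,\infty)$, where $\mathcal Z$ is a space of predictions. An algorithm $\mathcal A$ is a measurable map from training data, a random seed, and a test instance to $\mathcal Z$. Validation and hyperparameter search count as parts of the algorithm. Its risk $R_P(\mathcal A)$ is the expected loss on an independent test example from $P$.

**Data Generation Assumption.** A *design* is a finite list $W=(w_i)$ of nonzero vectors in $\mathbb R_+^{\mathcal Y}$. At scale $n$, it produces one dataset for each $i$, of size $N_i$. Given the sizes, all instances are independent, and those in dataset $i$ have law proportional to $\sum_y w_i(y)P(dx,y)$.

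The sizes may be fixed or random. We require that their joint law not depend on $P$ beyond $\pi$, and that
$$\Pr\big(|N_i-n\langle w_i,\pi\rangle|>\varepsilon n\big)\le e^{-\Omega(n)}\quad\text{for every }\varepsilon>0.$$
Thus $rW=(rw_i)$ supplies $r$ times as much data as $W$.

In the binary case we write the positive coordinate first. For $c\in(0,1)$ and $\alpha,\beta>0$, the two PU settings are
$$\mathrm{OS}=\big((c,0),\,(1-c,1)\big),\qquad \mathrm{TS}(\alpha,\beta)=\big((\alpha c,0),\,(\beta,\beta)\big).$$
The second has $n_{\rm P}\approx\alpha c\pi_+n$ positive and $n_{\rm U}\approx\beta n$ unlabeled examples. Class-conditional noisy, partial, and complementary labels are also designs, with $w_i(y)$ the probability that class $y$ receives annotation $i$.

### 2.2 Bayes Risk and Curvature

Write $\ell(z)=(\ell(z,y))_y$. The Bayes risk of a weight vector $\mu\in\mathbb R_+^{\mathcal Y}$ is
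$$H(\mu)=\inf_z\langle\mu,\ell(z)\rangle .$$
It is concave, monotone, and positively homogeneous. Let $\mathcal Q$ be the set of strictly positive probability vectors at which $H$ is differentiable; it has full measure in the simplex. For $q\in\mathcal Q$, the regret of acting on belief $q$ when the weights are $\mu$ is
$$G_q(\mu)=\langle\mu,\nabla H(q)\rangle-H(\mu)\ge0 .$$

In the binary case we identify $p\in[0,1]$ with the vector $(p,1-p)$. We put $h(p)=H(p,1-p)$ and call the measure $\omega=-h''$ on $(0,1)$ the *curvature* of the loss; see Reid and Williamson (2011). The loss is *nontrivial* if $\omega\ne0$. If $\mu=m\cdot(p,1-p)$, we say that $\mu$ has mass $m$ and posterior $p$. Then
$$G_q(\mu)=mD(p\|q),\qquad D(p\|q)=\int_{x\text{ between }q\text{ and }p}|p-x|\,\omega(dx). \tag{1}$$

## 3 Fair Comparison of Data Generation Processes

We first formalize the question, then state the criterion and describe the conversion behind it.

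### 3.1 Motivation

Replacing one design by another is harmless if no algorithm loses anything on any task.

**Definition 1 (Gap and matching).** Let
$$\mathrm{Gap}_n(W,V)=\sup_{\mathcal A}\ \inf_{\mathcal B}\ \sup_{P:\,R_P(\mathcal A)<\infty}\big[R_P(\mathcal B)-R_P(\mathcal A)\big],$$
where $\mathcal A$ uses $W$ and $\mathcal B$ uses $V$, both at scale $n$. We say that $V$ *matches* $W$ if $\limsup_n\mathrm{Gap}_n(W,(1+\varepsilon)V)\le0$ for every $\varepsilon>0$.

A single $\mathcal B$ must serve all distributions, so it inherits whatever structure $\mathcal A$ exploits. The factor $1+\varepsilon$ absorbs fluctuations of the dataset sizes.

### 3.2 The Two-Instance Criterion

For $q,q'\in\mathcal Q$ and a nonnegative $\mathcal Y\times\mathcal Y$ matrix $M$, define
$$I_W(q,M)=\sum_iG_q(Mw_i),\qquad S_W(q,q',M)=I_W(q,M)+I_W(q',M^\top).$$
Think of $M$ as a joint belief about the labels of two instances. The first term of $S_W$ is the benefit at one instance from observing the other through $W$. The second term is the benefit with their roles exchanged.

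**Theorem 1.** *For every loss and all designs, $V$ matches $W$ if and only if*
$$S_V(q,q',M)\ \ge\ S_W(q,q',M)\qquad\text{for all }q,q'\in\mathcal Q,\ M\ge0. \tag{2}$$
*More precisely:*

*(a) If (2) holds, then $\mathrm{Gap}_n(W,(1+\varepsilon)V)\le e^{-\Omega(n)}$ for every $\varepsilon>0$.*

*(b) If (2) fails, then $\liminf_n\mathrm{Gap}_n(W,(1+\varepsilon)V)>0$ for some $\varepsilon>0$.*

Appendices B.2 and B.3 prove the two parts. The criterion involves neither the feature space nor the class priors. It also gives an exact exchange rate: $rV$ matches $W$ if and only if $r\ge\sup S_W/S_V$, with $0/0=0$.

### 3.3 The Conversion Approach

The conversion does not attempt to simulate the missing data. It works on the loss vectors of the given algorithm.

**Algorithm 1 (Calibration by train-test exchange).**

1. Represent the data as $O(n)$ independent slots, each empty or holding an instance and the index of its dataset.
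2. Regard the loss vector of $\mathcal A$ as a function of the slots and the test instance.
3. Change the slots from $W$ to $V$ one at a time. At each step, solve the feasibility problem (4) of Appendix B.2. It couples the current input with the input in which the slot instance and the test instance are swapped.
4. Output a randomized prediction that realizes the final loss vector, up to an exponentially small error.

Step 3 may raise the loss at one instance in return for lowering it at another. Proposition 1 below shows that the transposed term, which accounts for this trade, cannot be dropped from (2).

## 4 The Cost of Internal Label Shift

From now on the labels are binary and the loss is nontrivial. We use Theorem 1 to classify test metrics.

### 4.1 Metrics with Finite Cost

**Definition 2 (Doubling curvature).** Intervals $I\subseteq J\subset(0,1)$ of positive length are *$R$-comparable* if $|J|\le R|I|$ and the log-odds vary by at most $R$ on $J$. The curvature is *uniformly doubling* if for each $R$ there is $C$ with $\omega(J)\le C\omega(I)$ for all such pairs. It is *locally doubling* if this holds inside each compact subinterval, with $C$ allowed to depend on the subinterval.

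**Theorem 2.** *Fix $c\in(0,1)$.*

*(a) If some $\mathrm{TS}(\alpha,\beta)$ matches $\mathrm{OS}$, then $\omega$ is locally doubling, has no atoms, and has full support.*

*(b) If $\omega$ is uniformly doubling, then $\mathrm{TS}(r,r)$ matches $\mathrm{OS}$ for some finite $r$.*

See Appendix B.4 for the proof. Suppose that near each endpoint, $\omega$ has a density comparable to a power of the distance to that endpoint. The two doubling conditions then coincide, and Theorem 2 is an equivalence. Without any such assumption, a single kink or linear piece of $h$ rules out matching.

**Proposition 1.** *There is a loss whose curvature is not uniformly doubling and for which some $\mathrm{TS}(r,r)$ matches $\mathrm{OS}$, although the one-sided inequality $I_{\mathrm{TS}(r,r)}\ge I_{\mathrm{OS}}$ fails for every $r$.*

The example is constructed in Appendix B.5.

### 4.2 Metrics with the Least Cost

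For $a\in\mathbb R^2_{>0}$ and $d\in\mathbb R^2$, the Fisher information of a design is
$$J_W(a,d)=\sum_i\frac{\langle w_i,d\rangle^2}{\langle w_i,a\rangle}.$$
We write $J_V\ge J_W$ if this inequality holds at all $(a,d)$. Recall that $h$ is *operator concave* if $h(\frac{A+B}2)\succeq\frac12(h(A)+h(B))$ for all Hermitian matrices $A,B$ of equal size with spectra in $(0,1)$.

**Theorem 3.** *(a) If $V$ matches $W$, then $J_V\ge J_W$.*

*(b) The converse holds for all pairs of designs if and only if $h$ is operator concave.*

**Corollary 1.** *If either of $\mathrm{OS}$ and $\mathrm{TS}(\alpha,\beta)$ matches the other, then*
$$\Big(1-\frac1\alpha\Big)\Big(1-\frac1\beta\Big)\ge c. \tag{3}$$
*For operator concave $h$, the TS design matches the OS design exactly when (3) holds with $\alpha,\beta>1$. The OS design matches the TS design exactly when (3) holds with $\alpha,\beta<1$.*

Both statements are proved in Appendix B.6. The functions $p(1-p)$, the binary entropy, and $\sqrt{p(1-p)}$ are operator concave. Corollary 1 is therefore exact for the squared, logistic, and exponential losses. On the diagonal $\alpha=\beta$, the two thresholds are $1/(1-\sqrt c)$ and $1/(1+\sqrt c)$.

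The pooled data of Wang et al. (2026) have the sizes $\alpha=\beta=1$. At these sizes neither setting matches the other, for any nontrivial loss. This is consistent with their guarantee for the unbiased risk estimator, but it shows that no calibration at these sizes preserves the performance of all TS algorithms.

### 4.3 Accuracy

Call $W$ a *garbling* of $V$ if $w_i=\sum_jT_{ij}v_j$ with $T_{ij}\ge0$ and $\sum_iT_{ij}\le1$. In other words, $W$ arises by randomly discarding and regrouping the examples of $V$. In this case $V$ matches $W$ for every loss, because $G_q$ is nonnegative and sublinear.

**Theorem 4.** *Consider the zero-one loss.*

*(a) $V$ matches $W$ if and only if $W$ is a garbling of $V$. Hence $\mathrm{OS}$ matches $\mathrm{TS}(\alpha,\beta)$ exactly when $\alpha+\beta\le1$, and no TS design matches $\mathrm{OS}$.*

*(b) There is $\kappa=\kappa(c,\pi)>0$ such that, for all $r\ge1$,*
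$$\frac\kappa r\le\liminf_n\mathrm{Gap}_n(\mathrm{OS},\mathrm{TS}(r,r))\le\limsup_n\mathrm{Gap}_n(\mathrm{OS},\mathrm{TS}(r,r))\le\frac{100}{(1-c)^2r}.$$

Appendix B.7 contains the proof. The region $\alpha+\beta\le1$ is exactly what sample splitting provides. Part (a) also applies to the hinge and sigmoid losses, whose Bayes risks are multiples of the zero-one Bayes risk.

## 5 Model Selection with Negative Validation Data

Wang et al. (2026) object to validation sets that contain labeled negatives. Such a set, if its size is proportional to $n$, adds a vector $(0,\nu)$ with $\nu>0$ to the design.

**Corollary 2.** *For every nontrivial loss, no multiple of an OS or TS design matches a design containing $(0,\nu)$.*

Indeed, take $d=(0,1)$ and let $a\to(1,0)$. The Fisher information of a PU design stays bounded, whereas $(0,\nu)$ contributes $\nu/a_-$, so Theorem 3(a) applies. A pipeline with unrestricted access to such a validation set can thus attain risks that no constant multiple of PU data reproduces.

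## 6 Conclusion

We characterized when one form of weakly labeled data can replace another without increasing the risk of any algorithm. In PU learning, the cost of ILS is governed by the curvature of the test metric. It is given by a hyperbola for three standard surrogate losses, and it is infinite for accuracy.

The results have three limitations. The conversion may evaluate the given algorithm exponentially many times, so it is a statistical result and not a practical method. The F1 score and the AUC are not averages of a per-example loss and are not covered. Finally, for curvatures that are irregular at the endpoints, Theorem 2 may be inconclusive and one must check (2) directly.

## References

- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.
- M.-D. Choi, M. B. Ruskai, and E. Seneta. Equivalence of certain entropy contraction coefficients. *Linear Algebra and its Applications*, 1994.
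- M. H. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 1962.
- M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. *NeurIPS*, 2014.
- C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.
- D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.
- A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.
- A. Makur and L. Zheng. Comparison of contraction coefficients for f-divergences. *Problems of Information Transmission*, 2020.
- F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.
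- J. Mielniczuk and A. Wawrzeńczyk. Single-sample versus case-control sampling scheme for positive unlabeled data: The story of two scenarios. *Fundamenta Informaticae*, 2024.
- X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 2021.
- G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, and M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. *NeurIPS*, 2016.
- Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
- M. D. Reid and R. C. Williamson. Information, divergence and risk for binary experiments. *JMLR*, 2011.
- B. van Rooyen and R. C. Williamson. Learning in the presence of corruption. arXiv:1504.00091, 2015.
- W. Wang, D.-D. Wu, M. Li, J. Zhang, G. Niu, and M. Sugiyama. Accessible, realistic, and fair evaluation of positive-unlabeled learning algorithms. *ICLR*, 2026. arXiv:2509.24228.

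## A Comparison with Earlier Work

Niu et al. (2016) compare forms of supervision through estimation error bounds. Mansouri and Ben-David (2025) give nearly tight PU sample complexities for VC classes. Van Rooyen and Williamson (2015) rank corruptions by upper and lower bounds whose constants differ in general. These results do not compare arbitrary algorithms distribution by distribution.

Blackwell (1953) compares experiments for all decision problems at once, and Mu et al. (2021) characterize large-sample dominance for two hypotheses. Here the loss is fixed, while the unknown is an arbitrary distribution. Measuring information by the decrease of a Bayes risk goes back to DeGroot (1962).

The closest methods concern the *less noisy* order of Körner and Marton (1977). For the logistic loss, the one-sided inequality $I_V\ge I_W$ is an analogue of that order. Makur and Polyanskiy (2018) characterize it by $\chi^2$-divergences and matrix inequalities, which correspond to $J_V\ge J_W$.

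We borrow three ideas. Replacing observations one at a time is the usual route to tensorization (Polyanskiy and Wu, 2017). Reducing operator convex divergences to $\chi^2$-divergences, as in the "if" part of Theorem 3(b), follows Choi et al. (1994) and Makur and Zheng (2020). Exchanging training and test points is familiar from leave-one-out arguments (Haussler et al., 1994). To our knowledge, criterion (2), its necessity, and the resulting classification of losses are new.

## B Proofs

Inequalities between vectors or matrices are entrywise, and $|\cdot|$ denotes the sum of the absolute values of the entries.

### B.1 Two Auxiliary Lemmas

**Lemma 1.** *Let $U$ be a design and $0<\rho<\rho'$. Any algorithm for $\rho U$ yields one for $\rho'U$ with additional risk $e^{-\Omega(n)}$, uniformly in the algorithm and in $P$. The two laws of dataset sizes may be chosen separately.*

*Proof.* Draw the sizes required by the given algorithm. If enough examples are available, run it on the first ones. Otherwise, which has probability $e^{-\Omega(n)}$, output a fixed prediction. Since the loss is nonnegative, the first case contributes at most the original risk. ∎

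Let $K=\{k:\langle\mu,k\rangle\ge H(\mu)\text{ for all }\mu\ge0\}$, a subset of $\mathbb R_+^{\mathcal Y}$. Let $K_0$ be the closed convex hull of $\{\nabla H(q):q\in\mathcal Q\}$.

**Lemma 2.** *$H$ is continuous on $\mathbb R^{\mathcal Y}_+$, and*
$$K=\overline{\operatorname{conv}\ell(\mathcal Z)+\mathbb R_+^{\mathcal Y}}=K_0+\mathbb R_+^{\mathcal Y}.$$

*Proof.* For a nonempty $E\subseteq\mathbb R_+^{\mathcal Y}$, let $H_E(\mu)=\inf_{k\in E}\langle\mu,k\rangle$. This is upper semicontinuous as an infimum. It is lower semicontinuous on the orthant because it is monotone and homogeneous, and $\mu_n\to\mu$ implies $\mu_n\ge(1-\varepsilon)\mu$ eventually.

If $E$ is closed, convex, and upward closed, separation gives $E=\{k:\langle\mu,k\rangle\ge H_E(\mu)\ \forall\mu\ge0\}$. Both sets in the statement are of this kind, since a sum of two closed subsets of the orthant is closed. For the first, $H_E=H$ by definition. For the second, $H_E\ge H$, with equality on $\mathcal Q$ because $\langle q,\nabla H(q)\rangle=H(q)$. Continuity and homogeneity give equality everywhere. ∎

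### B.2 Proof of Theorem 1(a)

**Lemma 3.** *Assume (2). For all $k,k'\in K_0$ and $f_i,f_i'\in K$, there are $g_j,g_j'\in K$ such that*
$$\sum_j\big[(g_j-k)v_j^\top+v_j(g_j'-k')^\top\big]\ \le\ \sum_i\big[(f_i-k)w_i^\top+w_i(f_i'-k')^\top\big]. \tag{4}$$

*Proof.* Inequality (2) is affine in $\nabla H(q)$ and in $\nabla H(q')$. It therefore remains true when these are replaced by $k$ and $k'$. Denote its two sides by $S_V(k,k',M)$ and $S_W(k,k',M)$.

Let $\mathcal C$ be the set of matrices that dominate the left side of (4) for some $g_j,g_j'\in K$. It is convex and upward closed. It is also closed: as $K$ lies in the orthant and each $v_j\ge0$ is nonzero, the vectors $g_j,g_j'$ stay bounded along any convergent sequence in $\mathcal C$.

Suppose the right side $T$ of (4) is not in $\mathcal C$. Then some matrix $M$ satisfies $\langle M,T\rangle<\inf_{\mathcal C}\langle M,\cdot\rangle$, and upward closedness forces $M\ge0$. Since $\inf_{g\in K}\langle\mu,g\rangle=H(\mu)$, the infimum equals $-S_V(k,k',M)$, whereas $\langle M,T\rangle\ge-S_W(k,k',M)$. Thus $S_V<S_W$, a contradiction. ∎

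**Slots.** By Lemma 1, it suffices to convert $(1+\varepsilon/2)W$ into $(1+\varepsilon/2)V$ under laws of sizes of our choice. These designs satisfy (2), and we rename them $W$ and $V$.

Choose an integer $C$ that bounds every coordinate of $\sum_iw_i$ and $\sum_jv_j$. A $W$-slot draws $(\Xi,Y')\sim P$, reports $(\Xi,i)$ with probability $w_i(Y')/C$, and otherwise reports $\bot$. Define $V$-slots likewise. Then $Cn$ independent slots realize the design with multinomial sizes. Given the sizes, the arrangement among slots is uniformly random, so an algorithm can generate it from its seed.

Let $F$ be the loss vector of the prediction of $\mathcal A$, with each coordinate rounded up to a multiple of $e^{-n}$. It is a measurable function of the slots, the seed, and the test instance, with countably many values in $K$. For such a function, call $\mathbb E[F_Y]$ its risk, where $(X,Y)$ is the test example.

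**Replacing one slot.** Fix the seed and all slots except one $W$-slot, and suppress them in the notation. By Lemma 2, choose $k(x)\in K_0$ with $k(x)\le F(\bot,x)$. Write $f_i(\xi,x)=F((\xi,i),x)$. Apply Lemma 3 to
$$k=k(x),\quad k'=k(\xi),\quad f_i=f_i(\xi,x),\quad f_i'=f_i(x,\xi),$$
and call the resulting vectors $g_j(\xi,x)$ and $g_j'(\xi,x)$. For a $V$-slot, define
$$\tilde F(\bot,x)=k(x),\qquad \tilde F((\xi,j),x)=\tfrac12\big(g_j(\xi,x)+g_j'(x,\xi)\big).$$
Make all choices by fixed rules that depend only on the values of $F$ involved. There are countably many tuples of such values. Hence $\tilde F$ is again jointly measurable, with countably many values in $K$.

Let $\mathrm L$ and $\mathrm R$ be the left and right sides of (4) at $(\xi,x)=(\Xi,X)$. The risk of $F$ is at least
$$\mathbb E\Big[\Big(1-\sum_i\frac{w_i(Y')}C\Big)k(X)_Y+\sum_i\frac{w_i(Y')}Cf_i(\Xi,X)_Y\Big].$$
Every term is nonnegative, and $(X,Y)$ and $(\Xi,Y')$ are i.i.d. Averaging this expression with its swapped version shows that it equals
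$$\tfrac12\,\mathbb E\big[k(X)_Y+k(\Xi)_{Y'}+\mathrm R_{YY'}/C\big].$$
The risk of $\tilde F$ is the average of two analogous expressions, one with $g_j(\Xi,X)$ and one with $g_j'(X,\Xi)$. Swapping the two examples in the second gives
$$\tfrac12\,\mathbb E\big[k(X)_Y+k(\Xi)_{Y'}+\mathrm L_{YY'}/C\big].$$
Since $\mathrm L\le\mathrm R$, the risk does not increase.

**Producing predictions.** Replace all $Cn$ slots in turn. By Lemma 2, each final value $k\in K$ admits a finitely supported distribution on $\mathcal Z$ whose mean loss vector is at most $k+e^{-n}\mathbf 1$. Predicting from this distribution defines $\mathcal B$, and $R_P(\mathcal B)\le R_P(\mathcal A)+2e^{-n}$ for every $P$. ∎

### B.3 Proof of Theorem 1(b)

A *block* is a finite set of points $x$ with random vectors $\lambda(x)\in\mathbb R_+^{\mathcal Y}$, where $\lambda$ takes finitely many values. Under a design $U=(u_i)$, one observes counts $N_{x,i}$. Given $\lambda$, they are independent and Poisson with means $\langle u_i,\lambda(x)\rangle$. The Bayes risk of the block is
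$$b(U)=\sum_x\mathbb E\,H\big(\mathbb E[\lambda(x)\mid N]\big)=\sum_x\sum_NH\big(\mathbb E[\lambda(x)\Pr(N\mid\lambda)]\big). \tag{5}$$
Since $0\le H(\mu)\le O(|\mu|)$, the series for $b(\rho U)$ converges locally uniformly in $\rho$. Hence $b(\rho U)$ is continuous in $\rho$.

**Lemma 4.** *If $\sum_x|\lambda(x)|\le\Lambda$ always, then*
$$\liminf_n\mathrm{Gap}_n(W,V)\ge\frac{\min_y\pi_y}{\Lambda}\,\big(b(V)-b(W)\big).$$

*Proof.* By Lemma 1 and the continuity just noted, we may assume independent Poisson dataset sizes. Take $L=\lfloor n\min_y\pi_y/\Lambda\rfloor$ independent copies $\lambda_1,\dots,\lambda_L$ on disjoint subsets of $\mathcal X$. Give the pair $(x,y)$ in copy $l$ probability $\lambda_l(x)_y/n$. Put the remaining mass of class $y$ on a new point $*_y$.

This defines a random $P$ with priors $\pi$. The counts $N^l$ in copy $l$ are distributed as in the block. Let $\phi=\sum_y\mathbb E[P(*_y,y)]H(e_y)$, where $e_y$ is a unit vector.

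Let $\mathcal A$ predict nearly optimally for $\mathbb E[\lambda_l(x)\mid N^l]$ in copy $l$, and for $e_y$ at $*_y$. Averaged over $P$, its risk is at most $\phi+(L/n)b(W)+o(1)$.

Now take any $\mathcal B$ using $V$, and reveal to it the histogram $\Gamma$ of $\lambda_1,\dots,\lambda_L$. Given $\Gamma$, the counts at the points $*_y$ are independent of the copies and their counts $\mathbf N=(N^l)_l$. So the average risk of $\mathcal B$ is at least
$$\phi+\frac1n\sum_{l,x}\mathbb E\,H\big(\mathbb E[\lambda_l(x)\mid\mathbf N,\Gamma]\big).$$
The $\lambda_l$ are independent given $\mathbf N$, and $\Gamma$ has polynomially many values. The conditional mutual informations therefore satisfy
$$\sum_l\mathrm{MI}(\lambda_l;\Gamma\mid\mathbf N)\le\mathrm{MI}(\lambda_1,\dots,\lambda_L;\Gamma\mid\mathbf N)=O(\log L).$$
By symmetry, each summand is $O(\log L/L)$. Pinsker's inequality and the uniform continuity of $H$ on bounded sets now show that the average risk of $\mathcal B$ is at least $\phi+(L/n)b(V)-o(1)$, uniformly in $\mathcal B$. Some $P$ attains at least the average difference of risks. ∎

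**Lemma 5.** *Suppose each $\mathbb E\lambda(x)$ is a positive multiple of some $q_x\in\mathcal Q$, and put $M_{xx'}=\mathbb E[\lambda(x)\lambda(x')^\top]$. As $\rho\downarrow0$,*
$$b(\rho U)=\sum_xH(\mathbb E\lambda(x))-\rho\sum_{x,x'}I_U(q_x,M_{xx'})+o(\rho).$$

*Proof.* Fix $x$ in (5). For $N=0$, the argument of $H$ is $\mathbb E\lambda(x)-\rho\sum_{x',i}M_{xx'}u_i+O(\rho^2)$. By differentiability, this term equals
$$H(\mathbb E\lambda(x))-\rho\sum_{x',i}\langle M_{xx'}u_i,\nabla H(q_x)\rangle+o(\rho).$$
A single count at $(x',i)$ contributes $\rho H(M_{xx'}u_i)+o(\rho)$, by homogeneity and continuity. All other outcomes together contribute $O(\rho^2)$. ∎

**Isolating a violation.** Suppose (2) fails at $(q,q',M)$. Put $\Phi(\cdot)=(S_W-S_V)(q,q',\cdot)$, so that $\Phi(M)>0$. We construct a block for which
$$\Sigma:=\sum_{x,x'}(I_W-I_V)(q_x,M_{xx'})>0 .$$
The difficulty is that $\Sigma$ involves all pairs of points, so every pair other than the desired ones must be made negligible.

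Let $\sigma_1,\dots,\sigma_m$ be i.i.d. in $\mathcal Y\cup\{\varnothing\}$, with $\Pr(\sigma_l=y)=q_y/2$ and $\Pr(\sigma_l=\varnothing)=1/2$. Put $t_{y'}=\sum_yM_{yy'}/q'_{y'}$ and $t=\max_{y'}t_{y'}>0$. For small $\theta>0$, define channels $Q_{y'}$ with output in $\{0,1\}$ by
$$Q_{y'}(1\mid y)=\frac{\theta M_{yy'}}{q_yq'_{y'}},\qquad Q_{y'}(1\mid\varnothing)=\theta(t-t_{y'}).$$
Their averages over $\sigma_l$ all equal the same law $\bar Q$, with $\bar Q(1)=\theta t/2$.

The block has points $l\in\{1,\dots,m\}$ and $s\in\{0,1\}^m$. For $\delta>0$, set
$$\lambda(l)_y=\frac2m\mathbb I(\sigma_l=y),\qquad\lambda(s)_{y'}=\delta q'_{y'}\prod_lQ_{y'}(s_l\mid\sigma_l).$$
The means are positive multiples of $q$ and $q'$, respectively. There are three kinds of pairs.

*Mixed pairs.* Independence gives $M_{sl}=M_{ls}^\top$, where
$$M_{ls}=\frac\delta m\prod_{l'\ne l}\bar Q(s_{l'})\times\begin{cases}\theta M,&s_l=1,\\ qq'^\top-\theta M,&s_l=0.\end{cases}$$
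By homogeneity, these pairs contribute $\delta[\theta\Phi(M)+\Phi(qq'^\top-\theta M)]$ in total. The function $G_q$ and its gradient vanish at positive multiples of $q$, and likewise for $q'$. Hence $\Phi(qq'^\top-\theta M)=o(\theta)$. Fix $\theta$ so that the bracket equals some $\eta>0$.

*Pairs $(l,l')$.* For $l\ne l'$, the matrix is a multiple of $qq^\top$ and contributes zero. The matrices $M_{ll}$ have total mass $2/m$.

*Pairs $(s,s')$.* Since $\sum_s|\lambda(s)|=\delta$, these matrices have total mass $\delta^2$.

For any matrix $M'\ge0$, both $I_U(q,M')$ and $I_U(q',M')$ are $O(|M'|)$. Thus
$$\Sigma\ge\eta\delta-C(\delta^2+1/m),$$
with $C$ independent of $\delta$ and $m$. Choosing $\delta$ small and then $m$ large gives $\Sigma>0$.

By Lemma 5, $b(\rho V)>b(\rho W)$ for some $\rho>0$. The block $\rho\lambda$ has Bayes risk $\rho\,b(\rho U)$ under $U$. Its Bayes risk under $(1+\varepsilon)V$ therefore exceeds that under $W$ for small $\varepsilon$, and Lemma 4 finishes the proof. ∎

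### B.4 Proof of Theorem 2

**(a)** For symmetric $M$ and $q'=q$, condition (2) says $I_{\rm OS}(q,M)\le I_{\rm TS}(q,M)$. Let $\mathbf a=(a,1-a)$ and $e=(1,-1)$. Take $M=\mathbf a\mathbf a^\top+a\tau\,ee^\top$, which is nonnegative for small $|\tau|$.

The images of $(1,0)$, $(1,1)$, and $(1-c,1)$ under $M$ have masses $a$, $1$, and $1-ca$. Their posteriors are $a+\tau$, $a$, and $a-\eta\tau$, where $\eta=ca/(1-ca)$. Hence
$$(1-c)D(a-\eta\tau\|q)\le\alpha D(a+\tau\|q)+\beta D(a\|q).$$
Let $I$ be the open interval between $a$ and $a+\tau$. Let $I'$ be the closed interval between $a-\eta\tau/2$ and $a$. Choosing $q\in I\cap\mathcal Q$ and using (1), we get
$$\tfrac12(1-c)\eta\,\omega(I')\le(\alpha+\beta)\,\omega(I). \tag{6}$$

Letting $\tau\to0$ shows that $\omega$ has no atoms. Both signs of $\tau$ are allowed, so (6) also shows that a maximal open interval of zero mass has no endpoint in $(0,1)$. As $\omega\ne0$, it has full support.

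On a compact subinterval, (6) says that enlarging a short interval on both sides by a fixed fraction of its length multiplies its mass by a bounded factor. Boundedly many enlargements handle all $R$-comparable pairs whose inner interval is short. For the other pairs, full support and compactness bound the inner mass from below, and the outer mass is bounded above. Thus $\omega$ is locally doubling.

**(b)** It suffices to prove $I_{\rm OS}\le rI_*$ for some $r$, where $I_*=I_{\mathrm{TS}(1,1)}$. Normalize $|M|=1$ and abbreviate $D(\cdot\|q)$ to $D$. Let $p$, $p_1$, and $p_2$ be the posteriors of the images of $(1,1)$, $(c,0)$, and $(1-c,1)$ under $M$. Their masses are $1$, $s$, and $1-s$, with $s\le c$. If $s=0$, choose $p_1$ arbitrarily. Then
$$I_*=sD(p_1)+D(p),\qquad I_{\rm OS}\le I_*+D(p_2). \tag{7}$$

Put $p'=q+s(p_1-q)$. Convexity gives $D(p')\le sD(p_1)$. Also $(1-s)(p_2-q)=(p-q)-(p'-q)$. So some $p^*\in\{p,p'\}$ satisfies
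$$|p^*-q|\ge\tfrac12(1-c)|p_2-q|,\qquad D(p^*)\le I_*. \tag{8}$$

Since $(1-c)(1,1)\le(1-c,1)\le(1,1)$, either $p=p_2\in\{0,1\}$, which is trivial, or their log-odds differ by at most $L=\log\frac1{1-c}$. We show $D(p_2)\le CI_*$ in two cases, assuming $p_2\neq q$. Constants depend only on $c$ and $\omega$.

*Case 1: the log-odds of $p_2$ and $q$ differ by at most $L+1$.* Then $\rho=|p_2-q|$ is $O(q(1-q))$. Move $p^*$ toward $q$ until $|p^*-q|=\kappa\rho$, where the constant $\kappa\le(1-c)/2$ ensures $\kappa\rho\le q(1-q)/2$. This does not increase $D(p^*)$.

Let $J$ be the convex hull of $q,p_2,p^*$. Let $I$ be the half of the segment from $q$ to $p^*$ that is adjacent to $q$. These intervals are $O(1)$-comparable, so
$$D(p_2)\le\rho\,\omega(J)\le C\rho\,\omega(I)\le(2C/\kappa)D(p^*).$$

*Case 2: they differ by more than $L+1$.* By symmetry, assume $p_2>q$. If $p\ge p_2$, then $D(p_2)\le D(p)$. Otherwise, let $p_0$ lie one unit below $p$ in log-odds. Then $q<p_0<p<p_2$ and $p_2-p_0=O(p-p_0)$.

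On $[q,p_0]$ we have $p_2-x=O(p-x)$, so this part of the integral (1) for $D(p_2)$ is $O(D(p))$. The remaining part is at most
$$(p_2-p_0)\,\omega([p_0,p_2])\le C(p-p_0)\,\omega\big([p_0,\tfrac{p_0+p}2]\big)\le2CD(p).\qquad∎$$

### B.5 Proof of Proposition 1

Let $w(x)$ equal $1$ and $1/x$ on alternate dyadic intervals $(2^{-k-1},2^{-k})$. The function
$$h(p)=\int_0^1\min\{p(1-x),\,x(1-p)\}\,w(x)\,dx$$
is nonnegative and concave, with curvature $w(x)dx$. Its tangent lines at interior points define a nonnegative loss with Bayes risk $h$.

Use the notation of (7). If $p=0$, then $p_2=p$ and $I_{\rm OS}\le2I_*$, so assume $p>0$. Let $a$ be the sum of the first column of $M$, and put $t=M_{++}-ap$. Then
$$p_2-p=-\frac{ct}{1-ca},\qquad(1-c)p\le p_2\le\frac p{1-c}.$$

Put $\rho=|p_2-p|$ and $\kappa=(1-c)/2$, so that $\kappa\rho\le p/2$. In the integral for $D(p_2\|q)$, consider the points between $p$ and $p_2$ or within $\kappa\rho$ of $p$. They satisfy $x\ge\kappa p$, so they contribute $O(\rho^2/p)$. Every other point lies between $q$ and $p$ and satisfies $|p_2-x|\le(1+1/\kappa)|p-x|$. Hence
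$$I_{\rm OS}(q,M)\le C\big(I_*(q,M)+t^2/p\big).$$

Under $M^\top$, the vectors $(1,1)$ and $(c,0)$ have images of masses $1$ and $cp$, with posteriors $a$ and $a+t/p$. Since $w\ge1$,
$$I_*(q',M^\top)\ge\frac{cp}2\big[(a-q')^2+(a+t/p-q')^2\big]\ge\frac{ct^2}{4p}.$$
Thus $I_{\rm OS}(q,M)\le C'S_{\mathrm{TS}(1,1)}(q,q',M)$. Adding the same bound for $(q',q,M^\top)$ gives (2) with $r=2C'$.

For the one-sided inequality, let $q=p$ be a dyadic point with $w=1$ on its right and $w=1/x$ on its left. Take $M=(p,1-p)^\top(\frac12,\frac12)+t\,ee^\top$ with small $t>0$. Then $I_*=ct^2$, while $I_{\rm OS}\ge c^2t^2/(2p)$. The ratio is unbounded as $p\to0$. By the proof of Theorem 2(b), the curvature is not uniformly doubling. ∎

### B.6 Proofs of Theorem 3 and Corollary 1

**Part (a).** Since $h$ need not be smooth, we use an averaged expansion. For $g\in\mathbb R^2$, let $\chi_g(q)=(1-q)g_+-qg_-$. This vanishes only if $g$ is parallel to $q$. For continuous $\psi$ with compact support in $(0,1)$, we claim
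$$\lim_{\varepsilon\to0}\varepsilon^{-2}\!\int\psi(q)\,G_q(mq+\varepsilon\kappa g)\,dq=\frac{\kappa^2}{2m}\int\psi\chi_g^2\,d\omega, \tag{9}$$
uniformly for bounded $\kappa$ and for $m$ in compact subsets of $(0,\infty)$.

Indeed, the argument of $G_q$ has mass $m'=m+\varepsilon\kappa(g_++g_-)$ and posterior $q+t(q)$, where $t(q)=\varepsilon\kappa\chi_g(q)/m'$. The function $t$ is affine with slope $O(\varepsilon)$. Insert (1) and integrate first over $q$ with $x$ fixed. The kernel is a triangle of height $|t(x)|$ and base $|t(x)|(1+O(\varepsilon))$. The inner integral is thus $(\psi(x)+o(1))t(x)^2/2$, uniformly in $x$, and it vanishes outside a fixed compact set. This proves (9).

Suppose $J_W(a,d)>J_V(a,d)$ somewhere. After normalizing $a$ and perturbing $d$, this holds for all $a$ in an open interval $T$ on which $\chi_d\ne0$. If $\omega(T)>0$, put $T'=T$ and $g=d$. Otherwise put $T'=(0,1)$ and $g=(1,-1)$. Choose continuous $\varphi,\psi\ge0$, compactly supported in $T$ and $T'$, with $\int\varphi\,da>0$ and $\int\psi\,d\omega>0$.

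Apply (2) with $q'=a$ and $M=qa^\top+\varepsilon gd^\top$, and integrate against $\varphi(a)\psi(q)\,da\,dq$. By (9),
$$0\le\int\varphi\,(J_V-J_W)(a,d)\,da\int\psi\chi_g^2\,d\omega\ +\int\psi\,(J_V-J_W)(q,g)\,dq\int\varphi\chi_d^2\,d\omega .$$
The first product is negative. The second is nonpositive if $\omega(T)>0$ and zero otherwise. This is a contradiction.

**Part (b), sufficiency.** We use the following representation (Bhatia, 1997, Theorem V.4.6). Every operator convex function on $(-1,1)$ is an affine function plus $\int_{-1}^1\frac{t^2}{1-\lambda t}\,\nu(d\lambda)$, for a finite measure $\nu\ge0$.

The Bregman divergence of the integrand at base point $t_0$ is $(t-t_0)^2/[(1-\lambda t)(1-\lambda t_0)^2]$. Apply this to $-h$, with $t=2p-1$ and $t_0=2q-1$. For strictly positive $\mu$, we obtain
$$G_q(\mu)=\int\frac{\langle\mu,d_q\rangle^2}{\langle\mu,a_\lambda\rangle}\,\nu_q(d\lambda),\qquad a_\lambda=(1-\lambda,1+\lambda),\quad d_q=(1-t_0,-1-t_0),$$
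with a finite measure $\nu_q\ge0$. For $M$ with positive entries, it follows that
$$I_U(q,M)=\int J_U(M^\top a_\lambda,M^\top d_q)\,\nu_q(d\lambda).$$
Thus $J_V\ge J_W$ gives $I_V\ge I_W$ for such $M$, and by continuity for all $M\ge0$. This implies (2).

**Part (b), necessity.** Assume that $J_V\ge J_W$ always implies matching, and fix $q\in\mathcal Q$. Taking $q'=q$ and $M$ the identity in (2) gives
$$J_V\ge J_W\ \Longrightarrow\ \sum_jG_q(v_j)\ge\sum_iG_q(w_i). \tag{10}$$
Let $E\subset(0,1)$ be finite. Let $\mathcal C\subseteq\mathbb R^E$ be the closed convex cone generated by the functions $p\mapsto\langle p,d\rangle^2/\langle p,a\rangle$ with $a>0$.

Suppose that $D(\cdot\|q)$, restricted to $E$, is not in $\mathcal C$. Then there are numbers $\gamma_p$ such that $\sum_p\gamma_pf(p)\ge0$ for all $f\in\mathcal C$, but $\sum_p\gamma_pD(p\|q)<0$. Put the vector $|\gamma_p|(p,1-p)$ in $V$ if $\gamma_p>0$, and in $W$ if $\gamma_p<0$. Both lists are nonempty, because $D\ge0$ and $1\in\mathcal C$. These designs contradict (10).

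Each generator of $\mathcal C$ is an affine function plus a nonnegative multiple of either $p^2$ or the reciprocal of a positive affine function. It is therefore operator convex. So on every finite set, $D(\cdot\|q)$ is a limit of operator convex functions. The defining inequality for given matrices $A,B$ involves only the values at the eigenvalues of $A$, $B$, and $(A+B)/2$. Hence $D(\cdot\|q)$ is operator convex. It differs from $-h$ by an affine function, so $h$ is operator concave. ∎

**Corollary 1.** Normalize $a$ to a probability vector. Put $s=ca_+\in(0,c)$, $u=cd_+/\sqrt s$, and $v=d_++d_-$. Then
$$J_{\rm OS}=\frac{u^2-2\sqrt s\,uv+v^2}{1-s},\qquad J_{\mathrm{TS}(\alpha,\beta)}=\alpha u^2+\beta v^2 .$$
The matrix of the first form is the inverse of $\begin{pmatrix}1&\sqrt s\\ \sqrt s&1\end{pmatrix}$, and inversion reverses the order of positive definite matrices. So $J_{\rm TS}\ge J_{\rm OS}$ if and only if
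$$\begin{pmatrix}1-1/\alpha&\sqrt s\\ \sqrt s&1-1/\beta\end{pmatrix}$$
is positive semidefinite for all $s\in(0,c)$. Likewise, $J_{\rm OS}\ge J_{\rm TS}$ if and only if it is negative semidefinite for all such $s$. These are the two branches of (3), and Theorem 3 applies. ∎

### B.7 Proof of Theorem 4

**Part (a).** Only necessity remains. Here $H(\mu)=\min(\mu_+,\mu_-)$. For $q=1/3$ and $q'=2/3$, we have $G_q(\mu)=[\mu_+-\mu_-]_+$ and $G_{q'}(\mu)=[\mu_--\mu_+]_+$.

Given $d\in\mathbb R^2$, choose $M\ge0$ whose first row minus its second row is $d$. Add a constant to the first column until it dominates the second column. The transposed terms in (2) then vanish, which leaves
$$\sum_i[\langle w_i,d\rangle]_+\le\sum_j[\langle v_j,d\rangle]_+\qquad\text{for all }d. \tag{11}$$
Unit vectors $d$ show that $w_0=\sum_jv_j-\sum_iw_i$ is nonnegative. Inequality (11) remains true when $w_0$ is appended to $W$. This is immediate if $\langle w_0,d\rangle\le0$. Otherwise it follows from (11) at $-d$ and the identity $[t]_+=t+[-t]_+$.

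Blackwell's (1953) theorem for dichotomies states that if two finite lists in $\mathbb R^2_+$ have equal sums and satisfy (11), then $w_i=\sum_jT_{ij}v_j$ with $T\ge0$ and $\sum_iT_{ij}=1$. Deleting $w_0$ gives the required garbling.

Finally, write $\mathrm{OS}=(w_1,w_2)$ and $\mathrm{TS}(\alpha,\beta)=(v_1,v_2)$. Both are bases, with $v_1=\alpha w_1$ and $v_2=\beta(w_1+w_2)$. So TS is a garbling of OS exactly when $\alpha+\beta\le1$. The expansion $w_2=v_2/\beta-v_1/\alpha$ has a negative coefficient, so OS is never a garbling of TS.

**Part (b), lower bound.** Fix $\vartheta\in(\frac12,\frac1{2-c})$, and define $\delta>0$ by $\vartheta e^{-c\delta}=1-\vartheta$. Put $\tau=\delta/r$. Consider the one-point block with $\lambda=(\tau,0)$ with probability $\vartheta$, and $\lambda=(0,\tau)$ otherwise.

Under $\mathrm{TS}(r,r)$, the unlabeled count is uninformative. The positive label remains optimal even when the labeled count is zero. Thus $b(\mathrm{TS}(r,r))=\tau(1-\vartheta)$.

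Under OS, predict the negative label exactly when there is one observation and it is unlabeled. This gives
$$b(\mathrm{OS})\le\tau\big[1-\vartheta-\tau e^{-\tau}\big(1-\vartheta(2-c)\big)\big].$$
Lemma 4 with $\Lambda=\tau$ yields the claim, with $\kappa=\min_y\pi_y\cdot\delta e^{-\delta}(1-\vartheta(2-c))$.

**Part (b), upper bound.** Let $\zeta=100/((1-c)^2r)$. We may assume $\zeta\le1$, so that $r\ge100$. Consider the auxiliary loss whose loss vectors are the tangent lines of
$$h_\zeta(p)=\tfrac12\big(1-|2p-1|^{1+\zeta}\big)\ \ge\ \min(p,1-p).$$

The tangents at the endpoints have loss vectors $(0,1+\zeta)$ and $(1+\zeta,0)$. A classification algorithm therefore gives an algorithm for the auxiliary loss with $1+\zeta$ times its risk. Conversely, each auxiliary loss vector $k\ge0$ satisfies $k_++k_-\ge2h_\zeta(\frac12)=1$. Predicting $-1$ with probability $k_+/(k_++k_-)$ then has zero-one loss vector at most $k$. By Theorem 1(a), it suffices to show $I_{\rm OS}\le0.97\,rI_*$ for the auxiliary loss.

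Let $f(x)=|x|^{1+\zeta}$, with Bregman divergence $D_f$. Fix $x_0$, and put $\rho=|x-x_0|$ and $\Psi(\rho)=\rho^2(|x_0|+\rho)^{\zeta-1}$. Then
$$\tfrac\zeta2\Psi(\rho)\le D_f(x\|x_0)\le12\,\Psi(\rho).$$
The lower bound holds because $f''\ge\zeta(|x_0|+\rho)^{\zeta-1}$ between $x_0$ and $x$. For the upper bound, use $D_f\le\rho|f'(x)-f'(x_0)|$. If $\rho\le|x_0|/2$, then $f''\le6(|x_0|+\rho)^{\zeta-1}$ on that segment. Otherwise,
$$|f'(x)-f'(x_0)|\le4(|x_0|+\rho)^\zeta\le12\rho(|x_0|+\rho)^{\zeta-1}.$$

The function $\Psi$ is increasing, and $\Psi(t\rho)\le t^2\Psi(\rho)$ for $t\ge1$. Since $D(p\|q)=\frac12D_f(2p-1\|2q-1)$, inequality (8), which holds for every loss, gives
$$D(p_2\|q)\le\frac{24}\zeta\cdot\frac4{(1-c)^2}\,I_*=0.96\,rI_* .$$
By (7), $I_{\rm OS}\le(1+0.96\,r)I_*\le0.97\,rI_*$, as required. ∎
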